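# Marginal States That Need Arbitrarily Many Replica Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two group replica Ansatz represents a marginal state as a minimum merging with one saddle. We determine how far this picture must be extended in the $d$-dimensional random field model that Müller, Leuzzi and Crisanti used to interpret the Ansatz. For $d\ge2$ and $k(k+1)/2\le d$, there are open sets of potentials whose dominant metastable state has $k$ soft modes, and generic potentials allow no more. If positive group sizes are placed only on minima, these states need at least $k+2$ groups. If the negative groups must also sit at the height of the escape barrier, we construct open sets of potentials that need $d-O(d^{5/6})$ groups, while more than $d+1$ are never needed. For $k\ge2$, a small barrier $b$ costs complexity $\kappa b^{1/3}$ to leading order, with an explicit $\kappa$. We realize the states with $k\ge2$, with quenched counts, as the typical local minima of $d$ spherical $p$-spin glasses ($p\ge4$ even) coupled through their norms by a suitable polynomial.

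## I. INTRODUCTION

The landscape of a mean field glass contains exponentially many metastable states, and the most numerous ones are often on the verge of instability. The way in which they lose stability determines their barriers and the replica structure needed to count them.

The standard picture is that of a minimum about to merge with one saddle. In the Sherrington–Kirkpatrick (SK) model, the two group Ansatz reproduces the complexity of Thouless–Anderson–Palmer (TAP) states [2]. The dominant states are found to come in such pairs, with one isolated soft mode [3].

Müller, Leuzzi and Crisanti (MLC) [1] connected these facts through a toy model: a particle with $d$ coordinates in a random field, treated by vector replica symmetry breaking [4]. The two groups sit on the minimum and the saddle, and their difference becomes the soft mode as the group sizes diverge. MLC also proposed keeping the sizes finite in order to select a barrier height.

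The pair picture underlies later work on SK barriers [5] and the recent quenched solution of the two group equations [6]. The closest precedent for going beyond it is due to Müller and Silva [7]. In the random field Ising model they found optimal disorder configurations at a threefold degenerate minimum, where a barrier $b$ has a cost of order $b^{1/2}$. MLC note that this calls for three groups. We know of no earlier example requiring more coalescing groups.

In this paper we show that no fixed number of groups suffices in the MLC model, even for generic potentials. For the description of barriers we find the worst case to leading order: it lies between $d-O(d^{5/6})$ and $d+1$ groups. The lower bound can also be stated without replicas. For an open set of potentials, the dominant state with a prescribed small barrier has almost $d$ exits, all at exactly the same height. The results concern the MLC model and a glass built from it, and do not bear on the SK solution itself.

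Several ingredients are classical. The codimension $k(k+1)/2$ and the elliptic umbilic come from catastrophe theory [8]. The genericity argument adapts the proof of strict complementarity in semidefinite programming [9], and the barrier problem is solved by John's method of contact points [10]. That optimization makes several modes fail together is known in structural mechanics [11]. Building cubic forms from division algebras goes back to Cartan [12].

Section II defines the model and classifies its generic dominant states. Section III constructs states with $k$ soft modes, and Sec. IV proves the bound $k+2$. Section V treats barriers and proves the linear lower bound. Section VI transfers the results to a mean field glass. Open questions and a summary follow in Secs. VII and VIII, and the longer proofs are in the appendices.

## II. CLASSIFICATION OF DOMINANT STATES

### A. The model

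Let $V$ be a smooth function on $\mathbb R^d$, and
$$H(\phi;h)=V(\phi)-h\cdot\phi .\tag{1}$$
A local minimum in the field $h$ has weight $\exp N[S(h)-mH]$, with $N$ large. The function $S$ is smooth on an open convex set, with $\nabla^2S\prec0$. The Gaussian fields of MLC are an example. The real number $m$ is Monasson's parameter [13], with the inverse temperature absorbed.

We label a stationary point by $\phi$, so that $h=\nabla V(\phi)$. The exponent of its weight is
$$W(\phi)=S(\nabla V(\phi))-mH(\phi;\nabla V(\phi)),\tag{2}$$
and
$$\nabla W=-\nabla^2V\,\psi,\qquad \psi(\phi)\equiv-\nabla S(\nabla V(\phi))-m\phi .\tag{3}$$
Let $\mathcal M$ be the set where $W$ is defined and $\nabla^2V\succeq0$. A state is *dominant* in a region $\Omega$ if it maximizes $W$ on $\mathcal M\cap\Omega$. In the two group treatment of MLC, $\psi$ is the soft mode of this state.

### B. Replica groups

Place $g$ groups, of real sizes $n_j$ with $\sum_jn_j=m$, at distinct points $\phi_0,\dots,\phi_{g-1}$. The replica action is
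$$\mathcal A=S(h)-\sum_jn_jH(\phi_j;h).\tag{4}$$
For Gaussian fields, eliminating $h$ gives the functional of MLC, up to sign and the contribution of their trivial ground state. With $u_j=\phi_j-\phi_0$ and $K_j=-n_j$, the saddle point equations are
$$\nabla V(\phi_j)=h\quad\text{for all }j,\qquad \sum_{j\ge1}K_ju_j=-\psi(\phi_0).\tag{5}$$

A sequence of solutions *converges to* $\phi_*$ if all its points do. A solution is *admissible* if positive sizes occur only at points of $\mathcal M$. This is the sign rule used in Ref. [1].

To describe barriers, fix a radius $\rho$, sufficiently small for the state under study. Let $B(\phi)$ be the infimum, over paths from $\phi$ to distance $\rho$, of the largest increase of $H(\,\cdot\,;\nabla V(\phi))$ along the path. An *exit* of $\phi$ is another stationary point in the same field, at height $B(\phi)$ above $\phi$.

A *barrier solution* is a solution of Eq. (5) with $\phi_0\in\mathcal M$ in which every other group has negative size and sits at an exit of $\phi_0$. With two groups, this is the finite-$K$ proposal of MLC. By Carathéodory's theorem for cones, the sum in Eq. (5) can be rewritten with at most $d$ of the $u_j$. Hence every barrier solution can be reduced to at most $d+1$ groups.

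### C. The three generic types

At a point $\phi_*\in\mathcal M$, let $E$ be the kernel of $\nabla^2V$, and set $k=\dim E$ and $D_k=k(k+1)/2$. Let $T=\nabla^3V(\phi_*)$, and let $C$ be its restriction to $E$. Brackets denote contraction, so that $T[Y]_i=\sum_{jl}T_{ijl}Y_{jl}$. We write $C(v)=C[v,v,v]$.

We call $\phi_*$ an *apex of order* $k\ge1$ if:

- **(a)** the map $Y\mapsto T[Y]$ is injective on symmetric tensors over $E$;
- **(b)** $\nabla^2V\,\psi=T[Z]$ for a positive definite tensor $Z$ over $E$;
- **(c)** when $k\ge2$, the vector $C[v,v]\in E$ is nonzero for every nonzero $v\in E$.

It follows that $D_k\le d$, that $\psi\notin E$, and that $C[Z]=0$. Condition (b) is a matrix version of the Lagrange multiplier equation in Ref. [7].

**Theorem 1.** *Fix $S$, $m$ and a smooth potential, and add to the potential a polynomial of degree at most three. For Lebesgue almost every such polynomial, each local maximum of $W$ on $\mathcal M$ is of one of three types:*

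1. *a stable state, with $k=0$ and $\psi=0$;*
2. *a fold, with $k=1$, $C\neq0$ and $\psi$ spanning $E$;*
3. *an apex.*

*In particular, $k(k+1)/2\le d$.*

The proof is in Appendix A. It also shows that, for a generic potential, unconstrained maxima of $W$ have at most one soft mode. Apexes appear when one counts minima rather than all stationary points.

| | Stable | Fold | Apex of order $k$ |
|---|---|---|---|
| Soft modes | $0$ | $1$ | $k$ |
| The vector $\psi$ | zero | the soft mode | not a soft mode |
| Replica description | one group | two group Ansatz | at least $k+2$ admissible groups |

TABLE I. Generic dominant states. The first two types are those treated by MLC.

We will use the following coordinates near an apex. Let $A(\phi)$ be the Schur complement of $\nabla^2V(\phi)$ on $E$. Locally $\mathcal M=\{A\succeq0\}$, and $dA[u]=T[u]|_E$ at $\phi_*$. By (a), $dA$ is onto. We can therefore complete $A$ to coordinates $(A,w)$ centered at $\phi_*$. By (b) and Eq. (3),
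$$W(A,w)=W(0,w)-\operatorname{tr}(ZA)+o(|A|)\qquad\text{as }(A,w)\to0.\tag{6}$$

## III. A SIMPLE POTENTIAL WITH $k$ SOFT MODES

**Theorem 2.** *Let $k\ge1$ and $d\ge\max(2,D_k)$. Let $C$ be a cubic form on $\mathbb R^k$ satisfying (c), and let $Z\succ0$ satisfy $C[Z]=0$. For every $S$ and $m$ there are a closed ball $\Omega$ and a nonempty $C^4(\Omega)$-open set of potentials, each with a unique dominant state in $\Omega$. This state is an apex of order $k$ in the interior of $\Omega$. The set can be chosen so that the pair of the apex is arbitrarily close to $(C,Z)$, up to a linear change of variables and a positive factor in $Z$.*

Such pairs exist for every $k$ (Appendix A). The bound of Theorem 1 is therefore sharp.

*Proof.* **The potential.** Change variables so that $Z=I$. Choose $\phi_*$ and $h_*$ with $\psi_*=-\nabla S(h_*)-m\phi_*\ne0$. Use orthonormal coordinates
$$\delta=\phi-\phi_*=(x,y,z)\in\mathbb R^k\times\mathbb R\times\mathbb R^{d-k-1},$$
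with $y$ along $\psi_*$.

The matrices $C[x]$ are traceless, and for $k\ge2$ they form a $k$-dimensional space, by (c). Since $d\ge D_k$, there is a linear family of traceless matrices $\Gamma(z)$ such that $C[x]+\Gamma(z)$ covers all traceless symmetric matrices. Set $V_0=h_*\cdot\phi+U$, where
$$U=\frac\Lambda2(y^2+|z|^2)+y^4+\frac12\,x\cdot\big(yI+\Gamma(z)\big)x+\frac16C(x).\tag{7}$$
The $x$-block of the Hessian is $yI+\Gamma(z)+C[x]$. This gives (a). Its trace is $ky$, which gives (b) with multiplier $(\Lambda|\psi_*|/k)I$. The trace also shows that $y\ge0$ on $\mathcal M$.

**Dominance.** Concavity of $S$ gives, near $\phi_*$,
$$\begin{aligned}W(\phi)-W(\phi_*)&\le-|\psi_*|\,\partial_yU-c|\nabla U|^2+m(\delta\cdot\nabla U-U)\\&\le-|\psi_*|\big(\Lambda y+\tfrac12|x|^2\big)-c\Lambda^2|z|^2+\tfrac12|m|\Lambda(y^2+|z|^2)+O(|\delta|^3),\end{aligned}\tag{8}$$
with $c>0$ independent of $\Lambda$. Take $\Lambda>|m|/2c$. Since $y\ge0$, the right side is at most $-c'|\delta|^2$ on $\mathcal M\cap\Omega$, for a small ball $\Omega$.

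**Openness.** Let $V_n\to V_0$ in $C^4(\Omega)$, and let $\phi_n$ be dominant for $V_n$. Points with $\nabla^2V_0\succ0$ accumulate at $\phi_*$, so Eq. (8) forces $\phi_n\to\phi_*$.

Define $A_n$ using the fixed subspace $E$. Optimality on the cone $\{A_n\succeq0\}$ gives, at $\phi_n$,
$$\nabla W_n=-dA_n^*Z_n,\qquad Z_n\succeq0,\qquad \operatorname{tr}(Z_nA_n)=0.$$
By (a), $Z_n$ converges to the positive definite multiplier of $V_0$. Hence $A_n(\phi_n)=0$ for large $n$. The kernel of $\nabla^2V_n(\phi_n)$ is then a graph over $E$, and $dA_n[u]$ is the restriction of $\nabla^3V_n[u]$ to this graph. Thus $\phi_n$ is an apex of order $k$, and its pair converges to that of $V_0$.

Finally, $W_n$ restricted to $\{A_n=0\}$ converges in $C^2$ to $W$ restricted to $\{A=0\}$. The limit has a nondegenerate maximum by Eq. (8), so $\phi_n$ is unique. ∎

## IV. A LOWER BOUND ON THE NUMBER OF GROUPS

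### A. The order parameter of an apex

At a fold, the replicas record the first moment $\psi$ of their displacements. At an apex they must also record a second moment.

**Lemma 1.** *If solutions of Eq. (5) with $K_j\ge0$ for $j\ge1$ converge to an apex, then*
$$\frac12\sum_{j\ge1}K_j\,u_j\otimes u_j\longrightarrow Z.\tag{9}$$

*Proof.* Since the gradients at $\phi_0$ and $\phi_j$ agree,
$$0=\nabla^2V(\phi_0)u_j+\tfrac12T[u_j,u_j]+o(|u_j|^2).\tag{10}$$
In particular, the directions $u_j/|u_j|$ approach $E$. The left side $Z'$ of Eq. (9) is therefore within $o(\operatorname{tr}Z')$ of a tensor over $E$. Multiplying Eq. (10) by $K_j$ and summing gives
$$\nabla^2V(\phi_0)\psi(\phi_0)=T[Z']+o(\operatorname{tr}Z').$$
The left side tends to $T[Z]$. By (a), $Z'$ is bounded and tends to $Z$. ∎

### B. The bound

**Theorem 3.** *If admissible solutions converge to an apex of order $k$, then all but finitely many have at least $k+2$ groups. Solutions with at most two groups cannot converge to an apex, whatever their signs.*

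*Proof.* With at most two groups, $\psi(\phi_0)$ is zero or parallel to $u_1$. Its limit lies in $E$, which is impossible at an apex. This proves the second statement and the case $k=1$.

Let $k\ge2$. We first show that eventually at most one group lies in $\mathcal M$. Suppose that $\phi$ and $\phi+u$ are distinct points of $\mathcal M$ with equal gradients, both tending to $\phi_*$. Consider $q(s)=u\cdot\nabla^2V(\phi+su)u$ on $[0,1]$. It has zero integral and nonnegative end values, and $q''=O(|u|^4)$. The trapezoid rule gives $q(0)=O(|u|^4)$.

For a unit vector $e\in E$, the Cauchy–Schwarz inequality now yields
$$|e\cdot\nabla^2V(\phi)u|^2\le\big(e\cdot\nabla^2V(\phi)e\big)\,q(0)=o(|u|^4).$$
By Eq. (10), $T[e,u,u]=o(|u|^2)$. Any limit $v$ of $u/|u|$ then lies in $E$ and has $C[v,v]=0$, contrary to (c).

We can therefore label the groups so that $K_j\ge0$ for $j\ge1$. Let $\Pi$ be the projection onto $E$, and let $X$ be the matrix with columns $\sqrt{K_j}\,\Pi u_j$. Lemma 1 gives $XX^{\mathsf T}\to2Z\succ0$.

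If $g\le k+1$ along a subsequence, then $X$ is eventually square, with bounded inverse. It maps the vector $(\sqrt{K_j})_j$ to the bounded vector $-\Pi\psi(\phi_0)$. Hence the $K_j$ are bounded. Since $u_j\to0$, this forces $X\to0$, a contradiction. ∎

## V. BARRIERS AND THE LINEAR LOWER BOUND

### A. The cost of a barrier

The exponent of states with barrier at least $b$ is
$$\Sigma(b)=\max\{W(\phi):\ \phi\in\mathcal M\cap\Omega,\ B(\phi)\ge b\}.\tag{11}$$
For a cubic form $C$ and a tensor $Z\succeq0$, define
$$\kappa(C,Z)=\max\Big\{\sum_j\ell(v_j):\ Z=\sum_jv_j\otimes v_j\Big\},\qquad \ell(v)=\big(\tfrac32C(v)^2\big)^{1/3}.\tag{12}$$
The maximum is over finite decompositions. Since $\ell$ is homogeneous of degree two, it is attained, by Carathéodory's theorem and compactness.

Let $r(C,Z)$ be the least number of terms in an optimal decomposition. It is unchanged by linear changes of variables and by positive factors in $Z$.

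**Theorem 4.** *Suppose that the unique dominant state $\phi_*$ in a closed ball $\Omega$ is an interior apex of order $k\ge2$.*

1. *As $b\to0$, $\ \Sigma(b)=W(\phi_*)-\big(\kappa(C,Z)+o(1)\big)b^{1/3}$.*
2. *For small $b>0$, every maximizer in Eq. (11) has barrier $b$ and is the point $\phi_0$ of a barrier solution with at most $d+1$ groups. These solutions converge to $\phi_*$ as $b\to0$, and $\Sigma(b)=\mathcal A-b\sum_{j\ge1}K_j$.*
3. *In any sequence of barrier solutions converging to $\phi_*$, all but finitely many have at least $r(C,Z)+1$ groups.*

The proof is in Appendix B.

The simplest example is the elliptic umbilic: $d=3$, $k=2$ and $C=2\operatorname{Re}(x_1+ix_2)^3$ in Eq. (7). The three maxima of $C$ on the circle give an optimal decomposition, and $\kappa=6^{1/3}\Lambda|\psi_*|$. By Theorems 3 and 4, exactly four groups are needed.

### B. A state with almost $d$ exits

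**Theorem 5.** *There is an absolute constant $c$ such that the following holds for all large $d$ and every $S$ and $m$. For some ball $\Omega$ and a nonempty $C^4(\Omega)$-open set of potentials, the dominant state is a limit of barrier solutions with at most $d+1$ groups, but not of barrier solutions with fewer than $d-c\,d^{5/6}$ groups.*

*Proof.* We need a pair with $r(C,Z)$ close to $D_k$. We construct a cubic form with finitely many maximizers $v$ on the sphere, whose squares $v\otimes v$ span a space of dimension close to $D_k$.

**Step 1: the cubic form.** Let $\mathbb H$ denote the quaternions and fix $L\ge2$. The variables are:

- $\xi,\eta,\zeta\in\mathbb H^L$, whose $12L$ real coordinates we call $w_\mu$;
- a real array $X=(X_{\mu\nu})_{\mu<\nu}$;
- $P\in\mathbb H^{L\times L}$ and $Q\in\mathbb H^{L\times L\times L}$.

The total real dimension is $k=4L^3+76L^2+6L$. For small $\varepsilon>0$ put
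$$C=\sum_{\mu<\nu}X_{\mu\nu}w_\mu w_\nu+\varepsilon\sum_{jl}\langle P_{jl},\eta_j\zeta_l\rangle+\varepsilon\sum_{ijl}\langle Q_{ijl},\xi_iP_{jl}\rangle.\tag{13}$$
The quaternion norm is multiplicative, so Cauchy–Schwarz gives $C\le\Phi_\varepsilon$, where
$$\Phi_\varepsilon=\frac{|X|}{\sqrt2}\Big(|w|^4-\frac{|\xi|^4+|\eta|^4+|\zeta|^4}{4L}\Big)^{1/2}+\varepsilon|P||\eta||\zeta|+\varepsilon|Q||\xi||P|.\tag{14}$$
When all six norms are positive, equality holds exactly when two conditions are met:

- the real coordinates have constant modulus within each of $\xi,\eta,\zeta$;
- $X$, $P$, $Q$ are positive multiples of $(w_\mu w_\nu)$, $(\eta_j\zeta_l)$, $(\xi_i\eta_j\zeta_l)$, respectively.

Now maximize $\Phi_\varepsilon$ over the six norms on the unit sphere, temporarily allowing the variables $|P|,|Q|$ to be negative. Write $\tan\alpha=|w|/|X|$ and $\theta=(|\xi|^2,|\eta|^2,|\zeta|^2)/|w|^2$. Then
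$$\sqrt2\,\Phi_0=(1-|P|^2-|Q|^2)^{3/2}\cdot\cos\alpha\sin^2\alpha\cdot\big(1-|\theta|^2/4L\big)^{1/2}.$$
The three factors depend on separate variables. Each has a unique maximum, which is interior and nondegenerate. Hence $\Phi_\varepsilon$ has a unique maximizer for small $\varepsilon$, at which $|\xi|,|\eta|,|\zeta|,|X|>0$.

Taking absolute values of the last two variables cannot decrease $\Phi_\varepsilon$, so they are nonnegative at the maximizer. The derivative in $|P|$ is positive at $|P|=0$, so $|P|>0$. The same argument then gives $|Q|>0$.

The maximizers of $C$ on the unit sphere are therefore points $v(\sigma)$, indexed by the signs $\sigma\in\{\pm1\}^{12L}$ of the $w_\mu$. Each coordinate of $v(\sigma)$ is a homogeneous multilinear polynomial in $\sigma$ of degree one, two or three. If $\gamma$ is the maximum value, the Lagrange condition reads $C[v(\sigma),v(\sigma)]=\gamma v(\sigma)$.

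**Step 2: independent products.** Choose unordered pairs $i\ne i'$, $j\ne j'$ and $l\ne l'$. There are four ways to split these indices into two triples. Each gives 16 products of real components of two entries of $Q$. At $v(\sigma)$, these 64 products are multilinear of degree six in $\sigma$. We claim that they are linearly independent.

First suppose that real bilinear forms $f,f'$ on $\mathbb H$ satisfy
$$f(xy,x'y')+f'(x'y,xy')=0\quad\text{for all }x,x',y,y'\in\mathbb H.\tag{15}$$
Taking $x=x'=1$ gives $f'=-f$. Taking only $x'=1$ then gives $f(xy,y')=f(y,xy')$. Thus $f(x_1x_2y,y')$ equals both $f(y,x_1x_2y')$ and $f(y,x_2x_1y')$. A nonzero commutator is invertible, so $f=f'=0$.

A linear relation among the 64 products has the form
$$f_1(xyz,x'y'z')+f_2(x'yz,xy'z')+f_3(xy'z,x'yz')+f_4(x'y'z,xyz')=0.$$
By multilinearity it extends from sign vectors to all quaternions. For fixed $x,x'$, it is an identity of type (15) in $y,y',z,z'$. Hence
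$$f_1(xs,x's')+f_2(x's,xs')=0,\qquad f_3(xs,x's')+f_4(x's,xs')=0$$
for all $s,s'$. These are again of type (15), so all four forms vanish.

Different choices of index pairs involve different monomials. We have therefore found
$$r_L=64\binom L2^3=8L^3(L-1)^3$$
linearly independent entries of $v(\sigma)\otimes v(\sigma)$, all of degree six.

**Step 3: the multiplier.** For a homogeneous multilinear polynomial $q$ of degree six with $|q(\sigma)|<1$, let
$$Z_q=\sum_\sigma\big(1+q(\sigma)\big)\,v(\sigma)\otimes v(\sigma).\tag{16}$$
Multilinear monomials of different degrees are orthogonal on the cube. Therefore $C[Z_q]=\gamma\sum_\sigma(1+q(\sigma))v(\sigma)=0$.

By Step 2, the $Z_q$ fill an open part of an affine space of dimension at least $r_L$. Finitely many subspaces of smaller dimension cannot cover it. Choose $Z=Z_q$ outside every span of fewer than $r_L$ of the tensors $v(\sigma)\otimes v(\sigma)$.

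Every decomposition of $Z$ satisfies $\sum_j|C(v_j)|^{2/3}\le\gamma^{2/3}\operatorname{tr}Z$. Equality holds exactly when each $v_j$ is a multiple of some $v(\sigma)$, and Eq. (16) attains it. Hence $r(C,Z)\ge r_L$.

**Step 4: perturbation.** The function $r$ is lower semicontinuous. Indeed, let $(C_n,Z_n)\to(C,Z)$ have optimal decompositions with at most $s$ terms. A subsequence converges to a decomposition of $Z$ with at most $s$ terms. Any competing decomposition, padded with zeros, can be written as $v_j=Z^{1/2}e_j$ with $\sum_je_j\otimes e_j=I$. It is thus the limit of the decompositions $Z_n^{1/2}e_j$ of $Z_n$. So the limiting decomposition is optimal.

Now perturb $Z$ to $Z'\succ0$. The map $C\mapsto C[Z]$ is onto, so there is a nearby $C'$ with $C'[Z']=0$. A further small change within this linear space ensures (c); both facts are proved in Appendix A. Then $r\ge r_L$ in a neighborhood of $(C',Z')$.

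Take the largest $L$ with $D_k\le d$. Since $D_k$ and $r_L$ both equal $8L^6+O(L^5)$, we have $r_L\ge d-O(d^{5/6})$. Theorems 2 and 4 complete the proof. ∎

### C. Discussion

Theorem 4 confirms, at apexes of order $k\ge2$, the suggestion of MLC that group sizes are conjugate to barriers. Each $K_j$ is the Lagrange multiplier for one exit. Raising one exit can lower another, so the cheapest way to obtain a given barrier is to bring many exits to the same height. No symmetry is needed for this degeneracy, since it persists on an open set of potentials.

## VI. REALIZATION IN A MEAN FIELD GLASS

Fix an even $p\ge4$. For $s=1,\dots,d$, let
$$\mathcal H_s(x)=N^{-(p-1)/2}\sum J^s_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad x\in\mathbb R^N,$$
with independent standard Gaussian couplings. Couple the $d$ systems through their norms:
$$F(x^1,\dots,x^d)=\sum_s\mathcal H_s(x^s)+NV(\phi),\qquad\phi_s=(|x^s|^2/N)^{p/2}.\tag{17}$$
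Put $\sigma^s=\sqrt N x^s/|x^s|$ and $h_s=-\mathcal H_s(\sigma^s)/N$. Then $F=NH(\phi;h)$. The exponentially many minima of the spherical systems thus supply the fields of the toy model within a single sample.

Let $e_\infty=2\sqrt{(p-1)/p}$, and let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. For $h\ge e_\infty$ define
$$\Theta(h)=\frac{1+\log(p-1)-h^2}{2}+\int\log\Big|h\sqrt{\tfrac p{p-1}}-\lambda\Big|\,d\mu_{\rm sc}(\lambda).\tag{18}$$
This function decreases from a positive value, vanishes at some $e_0>e_\infty$, and has $\Theta''<0$ for $h>e_\infty$. Extend it by the constant $\Theta(e_\infty)$ below $e_\infty$, which keeps it concave. We take $S(h)=\sum_s\Theta(h_s)$ and $m=0$.

The *barrier* of a minimum of $F$ is the least increase of $F$ needed to move $\phi$ by $\rho$, or some $\sigma^s$ by $\rho\sqrt N$, along a continuous path.

**Theorem 6.** *Let $k\ge2$, and let $d,C,Z$ be as in Theorem 2. There is a nonempty open set of quartic polynomials $V$ for which $F$ is confining and the orthant $\{\phi_s\ge0\}$ contains a unique dominant state $\phi_*$, an apex as in Theorem 2. For these $V$, the following hold in probability as $N\to\infty$.*

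1. *$F$ has $\exp[NW(\phi_*)+o(N)]$ local minima, and $W(\phi_*)>0$. For all but a vanishing fraction of them, exactly $k$ Hessian eigenvalues tend to zero, and the others are bounded below by a positive constant.*
2. *For each sufficiently small $b>0$, the number of minima with barrier at least $Nb$ is $\exp[N\Sigma(b)+o(N)]$. For all but a vanishing fraction of them, $\phi$ is within $o(1)$ of a maximizer in Eq. (11).*

The proof is in Appendix C. In particular, the cube root law and the lower bound of Theorem 5 occur for the quenched complexity of a glass.

## VII. OUTLOOK AND OPEN QUESTIONS

The linear lower bound concerns barrier solutions. If the negative groups may sit on arbitrary stationary points, we prove only the bound $k+2$, which can be as large as $\sqrt{2d}+O(1)$. We do not know whether this many groups always suffice in that setting. The exact worst case for barrier solutions is also open.

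The coupling in Eq. (17) was designed to produce an apex. It would be interesting to look for one in the TAP free energy of multi-species or vector spin glasses. Lemma 1 suggests what an Ansatz would need there: a second moment of the replica displacements, in addition to the first moment kept by two groups.

## VIII. CONCLUSION

Generic dominant states of the MLC model are stable states, folds or apexes. Apexes occur on open sets of potentials and cannot be described by two groups. An apex with $k$ soft modes needs at least $k+2$ admissible groups, and describing its barriers can require $(1-o(1))d$ groups, which is optimal to leading order. Such states can be the typical minima of a mean field glass.

## APPENDIX A: PROOF OF THEOREM 1

The map sending a point $\phi$ and the added polynomial to the 3-jet of $V$ at $\phi$ is a diffeomorphism. A set of jets of codimension greater than $d$ therefore projects to a null set of polynomials. Since $\nabla^2S\prec0$, we may use $\psi$ as a jet coordinate in place of $h$. Hessians with a $k$-dimensional kernel form a manifold of codimension $D_k$.

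Identify symmetric tensors with polynomials. The adjoint of $T\mapsto T[Y]$ multiplies linear forms by the quadratic form $Y$. It is injective when $Y\ne0$, so $T\mapsto T[Y]$ is onto $\mathbb R^d$.

Similarly, $T\mapsto(T[Z],C[v,v])$ is onto $\mathbb R^d\times E$ when $k\ge2$, $Z\succ0$ and $v\ne0$. Indeed, $Z$ is then irreducible over the reals, so a relation $Z\lambda+v^2\lambda'=0$ with linear forms $\lambda,\lambda'$ forces both to vanish.

We now count degenerate jets with a $k$-dimensional kernel.

| Degeneracy | Free parameters | Independent equations |
|---|---|---|
| $T[Y]=0$ for a unit $Y$ | $D_k-1$ | $d$ |
| $\nabla^2V\psi=T[Z]$ with $Z\ne0$ singular | at most $D_k-1$ | $d$ |
| $k\ge2$, (b) holds and (c) fails | $D_k+k-1$ | $d+k$ |
| $k\ge2$ and $\psi\in E$ | $0$ | $d-k$ |
| $k=1$, $\psi\in E$, and $\psi=0$ or $C=0$ | $0$ | $d$ |

The codimension is at least $D_k$ plus the number of equations, minus the number of parameters. It exceeds $d$ in every row. For almost every polynomial, none of these cases occurs.

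At a local maximum with $k=0$, Eq. (3) gives $\psi=0$. If $k\ge1$, excluding the first row gives (a), so the coordinates $(A,w)$ exist. Optimality gives $\nabla^2V\psi=T[Z]$ with $Z\succeq0$. If $Z\ne0$, excluding the second and third rows leaves an apex. If $Z=0$, excluding the last two leaves a fold. ∎

The same count supplies the pairs needed in Theorem 2. For $k\ge2$ and $Z\succ0$, the equation $C[v,v]=0$ imposes $k$ independent conditions on the space $\{C:C[Z]=0\}$. A unit vector has only $k-1$ parameters, so almost every $C$ in this space satisfies (c). For $k=1$, take $C=0$.

## APPENDIX B: PROOF OF THEOREM 4

### 1. Reduction to the soft modes

For $\phi$ near $\phi_*$, $x\in E$ and $y\in E^\perp$, let
$$G_\phi(x,y)=H(\phi+x+y;\nabla V(\phi))-H(\phi;\nabla V(\phi)).$$
Near the origin this is uniformly convex in $y$, with a smooth minimizer $y_\phi(x)$. All nearby stationary points lie on the graph of $y_\phi$. The function $f_\phi(x)=G_\phi(x,y_\phi(x))$ vanishes at zero together with its gradient, and
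$$\nabla^2f_\phi(0)=A(\phi),\qquad\nabla^3f_\phi(x)=C+O(|\phi-\phi_*|+|x|).\tag{B1}$$
By (c), $c_0=\min_{|v|=1}|C[v,v]|$ is positive. We take $\rho$ so small that the error in Eq. (B1) is below $c_0/4$ for $|x|\le\rho$ and $\phi$ near $\phi_*$.

**Lemma 2.** *Let $\phi\to\phi_*$ in $\mathcal M$, $t\downarrow0$ and $A(\phi)/t\to a$. Then*
$$\frac{B(\phi)}{t^3}\to b_0(a)\equiv\frac23\inf_{C(v)\ne0}\frac{a[v,v]^3}{C(v)^2},$$
*and $b_0(a)=0$ if $a$ is singular.*

*If $a\succ0$, then near each late term of the sequence $B=\min_{v\in\mathcal N}R(\,\cdot\,,v)$, with $\mathcal N$ compact. Here $R(\phi,v)$ is the height above $\phi$ of a point depending smoothly on $(\phi,v)$. For minimizing $v$, that point is an exit at distance $O(t)$.*

*Proof.* By Eq. (B1), $t^{-3}f_\phi(tv)$ converges in $C^2$ on compact sets to
$$f^a(v)=\tfrac12a[v,v]+\tfrac16C(v).$$

**Escape paths.** Let $v$ be a unit vector with $C(v)<0$. The spherical gradient of $C$ is $3(C[v,v]-C(v)v)$, which is bounded away from zero where $|C|\le c_0/2$. Gradient descent therefore joins $v$ to a unit vector $v'$ with $C(v')\le-c_0/2$.

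Go radially to $tMv$, follow this descent on the sphere of radius $tM$, and continue radially to $\rho v'$. For large fixed $M$, we have $f_\phi<0$ on the second leg, by convergence to $f^a$. On the third leg,
$$f_\phi(sv')\le\tfrac12|A|s^2-\tfrac1{24}c_0s^3<0.$$
Lifting the path to the graph of $y_\phi$ shows that $B(\phi)$ is at most the maximum on the first leg. That maximum is $t^3\big[\tfrac23a[v,v]^3/C(v)^2+o(1)\big]$. Hence $\limsup B/t^3\le b_0(a)$.

Suppose that $a$ has a null vector $e\neq0$. Choose $w$ with $C[e,e,w]\ne0$. For $v=e+sw$ and small $s$, we have $a[v,v]=O(s^2)$, while $|C(v)|$ is at least a constant times $|s|$. So $b_0(a)=0$. Since $B\ge0$, this settles the singular case.

**An enclosing ridge.** Let $a\succ0$, and normalize directions by $a[v,v]=1$. Let $\gamma$ be the maximum of $-C$ on this ellipsoid, and put $\theta(v)=-C(v)/\gamma$. Then
$$f^a(2\tau v/\gamma)=b_0(a)\,(3\tau^2-2\theta\tau^3).\tag{B2}$$
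On $\mathcal N=\{\theta\ge0.85\}$, this has a unique nondegenerate maximum over $\tau\ge0$, at $\tau=1/\theta$, with value $b_0(a)/\theta^2$.

For $v\in\mathcal N$, the maximum of $f_\phi$ on the first leg is therefore attained at $x=2t\tau(\phi,v)v/\gamma$, with $\tau$ smooth and in $[0.95,1.25]$. Call its height $R(\phi,v)$. The escape paths, with a common $M$, give $B\le\min_{\mathcal N}R$.

Extend $\tau$ continuously to the whole ellipsoid, with values in the same interval. This defines a closed surface around $x=0$. Outside $\mathcal N$, the right side of Eq. (B2) exceeds $1.1\,b_0(a)$ on this interval. Thus $f_\phi\ge\min_{\mathcal N}R$ on the whole surface.

A path to distance $\rho$ either has its $x$-component cross the surface, or ends with $|x|=O(t)$ and $|y|\ge\rho/2$. In the second case its height is at least a constant times $\rho^2$. Hence
$$B=\min_{\mathcal N}R=t^3\big[b_0(a)+o(1)\big].$$
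The minimizing $v$ lie in the interior of $\mathcal N$. There both the radial and the tangential derivatives of $f_\phi$ vanish, so the corresponding point is an exit. The argument applies to every sequence with the same limit $a$, and hence in a neighborhood of each late term. ∎

### 2. Optimal decompositions

Let $\mathcal F$ be the set of quadratic forms with $a[v,v]\ge\ell(v)$ for all $v$. Equivalently, $a\succeq0$ and $b_0(a)\ge1$. For $a\in\mathcal F$ and any decomposition of $Z$,
$$\operatorname{tr}(Za)=\sum_ja[v_j,v_j]\ge\sum_j\ell(v_j).\tag{B3}$$
If equality holds, the decomposition is optimal and $\min_{\mathcal F}\operatorname{tr}(Za)=\kappa$.

*Proof of statement 3.* Consider barrier solutions converging to $\phi_*$ with a fixed number $g$ of groups. Put $t=|A(\phi_0)|$. Write the $x$-coordinates of the exits as $s_jv_j$, with $s_j>0$ and $|v_j|=1$. Stationarity gives
$$Av_j+\tfrac12s_jC[v_j,v_j]=o(s_j).$$
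By (c), $t>0$ and $s_j=O(t)$. Pass to a subsequence with $A/t\to a$, $s_j/t\to\tau_j$ and $v_j\to e_j$. Stationarity and Lemma 2 give
$$a[e_j,e_j]=-\tfrac12\tau_jC(e_j),\qquad b_0(a)=f^a(\tau_je_j)=-\tfrac1{12}\tau_j^3C(e_j).$$
Consequently $a[e_j,e_j]=b_0(a)^{1/3}\ell(e_j)$.

By Lemma 1, $Z=\sum_j\lambda_je_j\otimes e_j$ with $\lambda_j\ge0$. Since $\operatorname{tr}(Za)>0$, we must have $b_0(a)>0$. The form $b_0(a)^{-1/3}a$ then lies in $\mathcal F$ and gives equality in Eq. (B3). We have found an optimal decomposition with at most $g-1$ terms, so $g\ge r+1$.

### 3. Optimal states

*Proof of statements 1 and 2.* Let $\kappa'=\inf_{\mathcal F}\operatorname{tr}(Za)$. For $a\in\mathcal F$, take the state with $w=0$ and $A=(1+\varepsilon)b^{1/3}a$. By Lemma 2, it has $B>b$ for small $b$. Equation (6) gives
$$\Sigma(b)\ge W(\phi_*)-(\kappa'+o(1))b^{1/3}.$$

The function $B$ is continuous, because $G_\phi$ depends continuously on $\phi$, uniformly on the ball of radius $\rho$. So maximizers $\phi_b$ exist, and they tend to $\phi_*$. Since $W(0,w)\le W(\phi_*)$ and $Z\succ0$, Eq. (6) gives $A(\phi_b)=O(b^{1/3})$. By Lemma 2, every limit of $A(\phi_b)/b^{1/3}$ lies in $\mathcal F$ and is positive definite. This proves statement 1 with $\kappa'$ in place of $\kappa$.

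The Hessian at $\phi_b$ is thus positive definite, and $h$ is a local coordinate. In this coordinate $\nabla_hW=-\psi\ne0$, so the constraint is active and $B(\phi_b)=b$.

Let $\mathcal U$ be the compact set of displacements to the exits supplied by Lemma 2. Both $\phi_b$ and its exits are stationary, so $\nabla_hR=-u$ at the exit with displacement $u$. The derivative of $B$ in a direction $\delta h$ is therefore $\min_{u\in\mathcal U}(-u\cdot\delta h)$.

For small $b$, zero is not in the convex hull of $\mathcal U$. Otherwise the proof of Lemma 1 would give $T[Z']=o(\operatorname{tr}Z')$ with $Z'\ne0$, contrary to (a). So the cone generated by $\mathcal U$ is closed, and some direction strictly increases $B$.

If $-\psi$ were outside this cone, separation would give $\delta h$ with $-\psi\cdot\delta h>0$ and $u\cdot\delta h\le0$ on $\mathcal U$. After adding a small multiple of the previous direction, both $W$ and $B$ would increase. This contradicts optimality.

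Thus $-\psi=\sum_jK_ju_j$ with $K_j>0$ and $u_j\in\mathcal U$, and at most $d$ terms are needed. This is a barrier solution, and Eq. (4) gives $\mathcal A=W(\phi_b)+b\sum_jK_j$. Applying the proof of statement 3 to these solutions shows that $\kappa'=\kappa$. ∎

## APPENDIX C: PROOF OF THEOREM 6

### 1. Input from the spherical model

We use three published facts about one spherical $p$-spin system. The *depth* of a point is $-\mathcal H/N$.

- For every real $h$, the mean number of local minima of depth greater than $h$ is $\exp[N\Theta(h)+o(N)]$. For $h\ge e_\infty$, the same holds for all critical points (Ref. [14], Theorems 2.5 and 2.8).
- For $e_\infty<h<e_0$, the number of critical points of depth greater than $h$, divided by its mean, tends to one in probability (Ref. [15], Corollary 2).
- The Kac–Rice formula gives a density for the mean number of critical points at depth $h$. It is proportional to the mean absolute determinant of the conditional Hessian. This Hessian is a Gaussian orthogonal matrix with limiting spectrum $[-pe_\infty,pe_\infty]$, shifted by $ph$ (Ref. [14], Lemmas 3.1 and 3.2).

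Fix a compact interval of depths in $(e_\infty,e_0)$, and $\delta>0$ smaller than $p(h-e_\infty)$ throughout it. We claim that critical points with $\lambda_{\min}<\delta$ contribute a uniformly exponentially small fraction of the density.

To see this, let $Y=\sum_i\log\max(|\lambda_i|,\delta)$, where $\lambda_i$ are the eigenvalues of the conditional Hessian. It is an $O(1)$-Lipschitz function of standard Gaussian variables. Also $|\det|\le e^Y$, with equality when $\lambda_{\min}\ge\delta$. Gaussian concentration and Cauchy–Schwarz give
$$\mathbb E\big[|\det|;\ \lambda_{\min}<\delta\big]\le O(1)\,\mathbb P(\lambda_{\min}<\delta)^{1/2}\,\mathbb E|\det|\le e^{-cN}\,\mathbb E|\det|.\tag{C1}$$

### 2. The potential

Choose $h^\circ\in(e_\infty,e_0)$ so close to $e_\infty$ that $d\,\Theta(h^\circ)>(d-1)\Theta(e_\infty)$. Use Eq. (7) with $\Lambda=1$, $\phi_*=(1,\dots,1)$ and $h_*=h^\circ\phi_*$. The $y$-axis then points along $(1,\dots,1)$.

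By concavity, $W\le W(\phi_*)-|\psi_*|\partial_yU$ everywhere, with equality only if $\nabla U=0$. On $\mathcal M$ we have $y\ge0$, so $\partial_yU=y+4y^3+|x|^2/2\ge0$. A state with $W\ge W(\phi_*)$ must therefore have $x=y=0$, and then $z=\nabla_zU=0$. Thus $\phi_*$ is the unique dominant state.

On the orthant, $y+\sqrt d\ge|\phi|/\sqrt d$. Hence $V\ge c|\phi|^4-c'$ and $\partial_yV\ge c|\phi|^3-c'$ there, uniformly for quartic $V$ near $V_0$. So $F$ is confining, and $W\to-\infty$ uniformly at infinity. The dominant states of nearby $V$ therefore lie in $\Omega$, where Theorem 2 applies. The inequality $W(\phi_*)>(d-1)\Theta(e_\infty)$ persists.

### 3. Counting minima

At a minimum of $F$ with all $x^s\ne0$, each $\sigma^s$ is a spherical minimum, $\phi\in\mathcal M$, and $\nabla V(\phi)=h$. Conversely, spherical minima and a nondegenerate minimum of $H(\,\cdot\,;h)$ in the open orthant give a minimum of $F$.

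The depths have a mean density, so by Sard's theorem every tuple $h$ that occurs is almost surely a regular value of $\nabla V$. By Bézout's theorem it has at most $3^d$ preimages. The same argument applies on each face of the orthant. In particular, minima with some $x^s=0$ number at most $\exp[N(d-1)\Theta(e_\infty)+o(N)]$ and are negligible.

With probability tending to one, all depths lie in a fixed bounded interval. Cover the possible tuples by small cubes and apply Markov's inequality. For every closed subset $\mathcal K$ of $\mathcal M$ in the orthant, the number of remaining minima with $\phi\in\mathcal K$ is at most
$$\exp\big[N\max_{\mathcal K}W+o(N)\big].\tag{C2}$$

For the lower bound, take $\phi$ near $\phi_*$ with $\nabla^2V(\phi)\succ0$. The map $\nabla V$ sends a small neighborhood of $\phi$ onto a set containing a cube. The concentration result and Eq. (C1) give at least $\exp[NW(\phi)-o(N)]$ minima in this neighborhood, with all spherical Hessians at least $\delta$.

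Such points accumulate at $\phi_*$, which proves the count in statement 1. By Eqs. (C1) and (C2), typical minima have $\phi\to\phi_*$ and spherical Hessians at least $\delta$.

At a stationary point, the Hessian of $F$ splits into radial and angular blocks. The angular blocks are the spherical Hessians multiplied by $\phi_s^{1-2/p}$. The radial block is $D\,\nabla^2V\,D$, where $D=\operatorname{diag}(p\phi_s^{1-1/p})$. Exactly $k$ eigenvalues therefore tend to zero.

### 4. Barriers

Keeping the $\sigma^s$ fixed shows that a minimum with $\phi$ near $\phi_*$ has barrier at most $NB(\phi)$. Minima with other $\phi$ are negligible for small $b$. So Eq. (C2) gives the upper bound in statement 2.

By Appendix B, states with $B>b$ and positive definite Hessian accumulate at each maximizer $\phi_b$. Consider the minima constructed above near such a state. A net argument bounds the injective norms of the tensors $J^s$ by $O(\sqrt N)$, with probability tending to one. The third derivatives of $\mathcal H_s$ on the sphere are then $O(N^{-1/2})$. For small $\rho$, the spherical gap gives
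$$\mathcal H_s(\sigma)-\mathcal H_s(\sigma^s)\ge c|\sigma-\sigma^s|^2\qquad\text{for }|\sigma-\sigma^s|\le\rho\sqrt N.$$
Angular motion thus only raises $F$.

A path of height below $NB(\phi)$ keeps $\phi$ inside the ridge of Lemma 2, where $G_\phi\ge-O(b)$, and cannot move $\phi$ by $\rho$. Moving some $\sigma^s$ by $\rho\sqrt N$ would cost at least $N[c'\rho^2-O(b)]$, which is too much for small $b$. These minima therefore have barrier $NB(\phi)>Nb$. This proves the lower bound.

Finally, apply Eq. (C2) to the states with $B\ge b$ at distance at least $\varepsilon$ from the maximizers. They are exponentially fewer, which completes statement 2. ∎
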